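\documentclass[12pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb,natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\X{\boldsymbol{X}}
\def\U{\boldsymbol{U}}
\def\bms{\mathbf{\Sigma}}
\def\bmu{\boldsymbol{\mu}}
\def\bnu{\boldsymbol{\nu}}
\def\0{\boldsymbol{0}}

\title{High Dimensional Spatial-Sign Test\\ without Distributional Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The univariate sign test is valid for every continuous distribution with median zero. We determine how far this property extends to the spatial-sign test with $n$ observations in dimension $p$. No symmetry, moment or eigenvalue condition is imposed. For $n\le p\le n^2$, the largest Kolmogorov distance between the null law of the statistic and its weighted chi-square approximation, over all distributions with spatial median zero and no atom there, is of exact order $p^{1/4}n^{-1/2}$. The Rademacher wild bootstrap estimates the null law at this rate, which is minimax optimal. Hence, if $p=o(n^2)$, the bootstrap test has asymptotically exact size uniformly over all these distributions, and it has the optimal power against spherical Gaussian alternatives. If $p/n^2\to\infty$, every uniformly valid test has only trivial power against the same alternatives.
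\end{abstract}

\section{Introduction}

Testing a location vector is a basic task of multivariate analysis. When the dimension $p$ exceeds the sample size $n$, Hotelling's statistic is undefined, and the usual replacements are the quadratic statistics of \citet{BS} and \citet{CQ}. Their normal calibration requires that no eigenvalue of the covariance matrix dominates. Randomization removes this restriction under moment conditions \citep{WX}.

For heavy-tailed data it is natural to replace the observations by their spatial signs \citep{Oja}. \citet{WPL} introduced a high-dimensional test of this kind for elliptical distributions, and \citet{PV} showed that, for spherical directions, $p$ may grow arbitrarily fast. \citet{ZF}, whose paper is our starting point, allow a general scatter matrix. They approximate the statistic by a Gaussian quadratic form in a smooth metric, provided that a kurtosis parameter $\kappa_4$ is $o(n^{2/3})$. They also justify a wild bootstrap under inverse-moment and spectral conditions. \citet{FW} treat two samples. Both papers assume elliptical symmetry, and \citet{ZF} list the effect of contamination and misspecification among their open questions.

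The question matters because the main appeal of the classical sign test is that it needs no model, and symmetry is hard to check when $p>n$. General approximation theory does not appear to answer it. The bound of \citet{Be} for convex sets is at least of order $p^{7/4}n^{-1/2}$ for a covariance matrix of full rank. For centered balls and general summands, \citet{FK} show that $p=o(n)$ cannot be improved. Under a third-moment condition, the Kolmogorov error for a degenerate $U$-statistic can be as large as $n^{-1/12}$ \citep{HO}. Recent refinements include \citet{CH}, \citet{NSSU} and \citet{Zh}. These bounds involve the moments and the spectrum of the summands. We know of no bound for spatial signs that depends on $(n,p)$ alone and is informative when $p\ge n$.

This paper gives such a bound and draws its statistical consequences. First, we prove a Berry--Esseen theorem that holds for every distribution with spatial median zero and no atom there. Its rate, $p^{1/4}n^{-1/2}$ for $p\ge n$, has no logarithmic factor and is attained. Second, we show that the wild bootstrap achieves the same rate and that no estimator of the null law does better. Third, we show that $n^2$ is the critical dimension of the testing problem itself. Far below it, validity over all distributions costs no power at the spherical Gaussian model. Far above it, such validity costs all of the local power. The scale $n^2$ is familiar from Pearson's statistic with equiprobable cells \citep{RW}. Our results show that no distribution of the signs breaks the approximation at a smaller scale.

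Section~\ref{sec:null} treats the null distribution and Section~\ref{sec:boot} the wild bootstrap. Section~\ref{sec:power} studies power, and Section~\ref{sec:conc} concludes. The longer proofs are in the Appendix. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

\section{Spatial Sign based Test}\label{sec:null}

Let $\mathcal P_p$ be the set of all distributions on $\R^p$ with no atom at the origin. Let $\X_1,\dots,\X_n$, $n\ge2$, be i.i.d.\ from $P\in\mathcal P_p$, and put
\[
\U_i=\X_i/\|\X_i\|,\qquad \bnu=\E\U_1,\qquad \bms_U=\E(\U_1\U_1^\top).
\]
The convex function $\bmu\mapsto\E(\|\X_1-\bmu\|-\|\X_1\|)$ has gradient $-\bnu$ at the origin. So the origin is a spatial median exactly when $\bnu=\0$, and we test
\[
H_0:\ P\in\mathcal P_p^0:=\{P\in\mathcal P_p:\bnu=\0\}\qquad\text{versus}\qquad H_1:\ \bnu\ne\0 .
\]
The null class contains the elliptical distributions centered at zero, and also skewed, discrete and contaminated distributions.

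Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\bms_U$, which sum to one. Write $\tau=\sum_j\lambda_j^2$ and $\tau_3=\sum_{j\ge3}\lambda_j^2$. With $\xi\sim N(\0,I_p)$, define
\[
S_n=\sum_{i<j}\U_i^\top\U_j,\qquad T_n=\frac{S_n}{n\sqrt{\tau/2}},\qquad Q_p=\frac{\xi^\top\bms_U\xi-1}{\sqrt{2\tau}} .
\]
Apart from a factor $\sqrt{1-1/n}$ in $T_n$, this is the notation of \citet{ZF}.

\subsection{Null distribution}

Let $d_K$ denote the Kolmogorov distance, and set
\[
\delta_n=\min\{(n^2\tau)^{-1/8},\,(n^2\tau_3)^{-1/4}\},\qquad \varepsilon_{n,p}=\frac{\max(n,p)^{1/4}}{\sqrt n}.
\]
If $\lambda_1>1/4$, then $\tau>1/16$. Otherwise $\sum_{j\ge3}\lambda_j\ge1/2$, and $\tau_3\ge1/(4p)$ by the Cauchy--Schwarz inequality. Therefore
\begin{equation}\label{eq:de}
\delta_n\le\sqrt2\,\varepsilon_{n,p}\qquad\text{for every }P\in\mathcal P_p .
\end{equation}

\begin{theorem}\label{thm:BE}
For all $n$, $p$ and $P\in\mathcal P_p^0$, we have $d_K(T_n,Q_p)\le C\delta_n$.
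\end{theorem}

\begin{theorem}\label{thm:sharp}
For all $p\ge n$,
\[
c\min\Big\{1,\frac{p^{1/4}}{\sqrt n}\Big\}\ \le\ \sup_{P\in\mathcal P_p^0}d_K(T_n,Q_p)\ \le\ C\min\Big\{1,\frac{p^{1/4}}{\sqrt n}\Big\}.
\]
\end{theorem}

The two theorems and \eqref{eq:de} give the following.

\begin{corollary}
As $n\to\infty$, $d_K(T_n,Q_p)\to0$ uniformly over $\mathcal P_p^0$ if and only if $p=o(n^2)$.
\end{corollary}

In particular, when $p=o(n^2)$, or more generally when $n^2\tau\to\infty$, the subsequential limits of $T_n$ are those of $Q_p$. By \citet[Corollary 1]{WX}, they have the form
\begin{equation}\label{eq:Tinf}
T_\infty=\Big(1-\sum_{j\ge1}\alpha_j^2\Big)^{1/2}Z_0+\frac1{\sqrt2}\sum_{j\ge1}\alpha_j(Z_j^2-1),\qquad \alpha_j=\lim\lambda_j/\sqrt\tau,
\end{equation}
with $Z_j$ i.i.d.\ $N(0,1)$. Thus the mixed limit of \citet{ZF} needs neither ellipticity nor a kurtosis condition.

\begin{remark}[Moment ratios]
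The parameter $\kappa_4=\E(\U_1^\top\U_2)^4/\tau^2$ can be as large as $p$, so the condition $\kappa_4=o(n^{2/3})$ covers all of $\mathcal P_p^0$ only if $p=o(n^{2/3})$. Indeed, if $\U_1$ is uniform on the $2p$ signed coordinate vectors, then $\kappa_4/n=p/n$ and $\E|\U_1^\top\U_2|^3/(\tau^{3/2}\sqrt n)=\sqrt{p/n}$. A bound by a power of either ratio is void for $p\ge n$.
\end{remark}

\begin{remark}[The least favorable case]
The lower bound comes from a uniform direction contaminated, with probability $n/(2p)$, by points on a single axis. Both terms in $\delta_n$ are then of order $p^{1/4}n^{-1/2}$, so neither exponent can be improved. The mechanism is the unbounded density of a $\chi^2_1$ variable, slightly smoothed by a normal one. It also underlies the examples of \citet{HO}, who credit the idea to Senatov.
\end{remark}

\begin{remark}[Low dimensions]
Since $\tau_3\ge(1-\lambda_1-\lambda_2)^2/p$, the rate $p^{1/4}n^{-1/2}$ also holds for $p<n$ when $\lambda_1+\lambda_2$ is bounded away from one. Without this restriction we obtain $n^{-1/4}$ for $p<n$, which we do not claim to be optimal.
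\end{remark}

\section{Wild Bootstrap}\label{sec:boot}

Let $e_1,\dots,e_n$ be Rademacher variables, independent of each other and of the data, and put
\[
S_n^*=\sum_{i<j}e_ie_j\,\U_i^\top\U_j,\qquad T_n^*=\frac{S_n^*}{n\sqrt{\tau/2}} .
\]
We take the signs at the hypothesized center, whereas \citet{ZF} take them at the sample spatial median. The resulting test is the classical sign-change test, whose usual justification is central symmetry. Write $\Pbb^*$ for probability given the data, and let
\[
\Delta^*=\sup_x|\Pbb^*(T_n^*\le x)-\Pbb(Q_p\le x)|.
\]

\begin{theorem}\label{thm:boot}
For all $n$, $p$ and $P\in\mathcal P_p$, whether or not $H_0$ holds, $\{\E(\Delta^*)^2\}^{1/2}\le C\delta_n$.
\end{theorem}

No other resampling scheme or spectral approximation has a better worst-case rate. Let $F_P$ be the distribution function of $S_n$ under $P$.

\begin{theorem}\label{thm:minimax}
For $n\le p\le cn^2$,
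\[
c\,\frac{p^{1/4}}{\sqrt n}\ \le\ \inf_{\hat F}\sup_{P\in\mathcal P_p^0}\E\sup_x|\hat F(x)-F_P(x)|\ \le\ C\,\frac{p^{1/4}}{\sqrt n},
\]
where the infimum is over all estimators based on the sample. The upper bound is attained by $\hat F(x)=\Pbb^*(S_n^*\le x)$.
\end{theorem}

The bootstrap $p$-value is $\hat\pi=\Pbb^*(S_n^*\ge S_n)$, which does not involve $\tau$. In practice one draws $M$ replicates of $S_n^*$. For $\alpha=k/(M+1)$ with $1\le k\le M$, the Monte Carlo test rejects when fewer than $k$ replicates are at least $S_n$.

\begin{corollary}\label{cor:size}
For all $n$, $p$ and $P\in\mathcal P_p^0$,
\[
\sup_{0<\alpha<1}|\Pbb(\hat\pi\le\alpha)-\alpha|\le C\delta_n^{2/3}.
\]
The size of the Monte Carlo test differs from $\alpha$ by at most $C\min(\delta_n^{2/3},M\delta_n)$. In particular, both tests are asymptotically exact, uniformly over $\mathcal P_p^0$, if $p=o(n^2)$.
\end{corollary}

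\begin{proof}
Let $\pi_0$ be the survival function of $Q_p$ evaluated at $T_n$. By Theorem~\ref{thm:BE}, $\pi_0$ is within Kolmogorov distance $C\delta_n$ of the uniform law. Also $|\hat\pi-\pi_0|\le\Delta^*$. So for every $x>0$, Chebyshev's inequality gives $|\Pbb(\hat\pi\le\alpha)-\alpha|\le C\delta_n+x+C\delta_n^2/x^2$. We may assume $\delta_n\le1$, and we take $x=\delta_n^{2/3}$.

The Monte Carlo test rejects with probability $\Pbb(\hat\pi\le A)$, where $A\sim\mathrm{Beta}(k,M+1-k)$ is independent of the data and has mean $\alpha$. Conditioning on $A$ gives the bound $C\delta_n^{2/3}$. The density of $A$ is at most $M$, so replacing $\hat\pi$ by $\pi_0$ changes this probability by at most $M\,\E\Delta^*$. This gives the bound $CM\delta_n$.
\end{proof}

Applying the test to $\X_i-\bmu$ for each $\bmu$ yields a confidence region for the spatial median. Its coverage error is at most $C\varepsilon_{n,p}^{2/3}$ for every distribution with no atom at its median.

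\section{Power and the Critical Dimension}\label{sec:power}

Fix $\alpha\in(0,1)$, and let $c_\alpha$ be the upper $\alpha$-quantile of $\xi^\top\bms_U\xi$. The power can also be described without a model.

\begin{theorem}\label{thm:power}
Along any sequence of distributions $P\in\mathcal P_p$ with $n^2\tau\to\infty$, and so along any sequence if $p=o(n^2)$,
\[
\Pbb(\hat\pi\le\alpha)-\Pbb\big(\|\bms_U^{1/2}\xi+\sqrt n\,\bnu\|^2>c_\alpha\big)\to0 .
\]
\end{theorem}

To measure the cost of validity over $\mathcal P_p^0$, consider the alternatives
\begin{equation}\label{eq:alt}
\X_i\sim N(\bmu,I_p),\qquad \frac{n\|\bmu\|^2}{\sqrt{2p}}\to h\in(0,\infty),\qquad n,p\to\infty .
\end{equation}
If the Gaussian model is known, the chi-square test is maximin over the direction of $\bmu$. Its power tends to $\Phi(h-z_\alpha)$, where $z_\alpha=\Phi^{-1}(1-\alpha)$. Call a sequence of tests $\varphi_n$ \emph{uniformly valid} if $\limsup_n\sup_{P\in\mathcal P_p^0}\E\varphi_n\le\alpha$.

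\begin{theorem}\label{thm:crit}
Suppose that $n,p\to\infty$ and $p/n^2\to\gamma\in[0,\infty]$.
\begin{enumerate}
\item[(i)] If $\gamma=0$, the bootstrap test is uniformly valid, and its power under \eqref{eq:alt} tends to $\Phi(h-z_\alpha)$.
\item[(ii)] If $\gamma>0$, every uniformly valid sequence of tests satisfies, under \eqref{eq:alt},
\[
\limsup_n\E\varphi_n\le\alpha\exp\{(2h^2/\gamma)^{1/4}\}.
\]
For $\gamma=\infty$ the right side is $\alpha$.
\item[(iii)] If $\gamma=\infty$, then $\sup_{P\in\mathcal P_p^0}\Pbb(\hat\pi\le\alpha)\to1$.
\end{enumerate}
\end{theorem}

The bound in (ii) is already restrictive at $p=n^2/5$. For $\alpha=0.05$ and $h=1.9$ it is about $0.58$, while $\Phi(h-z_\alpha)$ is about $0.60$.

\section{Conclusion}\label{sec:conc}

In dimensions $p=o(n^2)$, the spatial-sign test calibrated by the wild bootstrap is asymptotically as free of assumptions as the univariate sign test. For $p\ge n$, the exact worst-case error in approximating or estimating its null law is of order $p^{1/4}n^{-1/2}$. When $p/n^2\to\infty$, an assumption such as symmetry is necessary for any test to keep its local power.

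Two rate questions remain open. We have not determined the exact worst-case rate for $p<n$. Our lower bounds also concern the whole null distribution, so the size error at a fixed level may be smaller than Corollary~\ref{cor:size} indicates. It would also be of interest to find the exact power envelope when $p/n^2$ has a finite positive limit.

\section{Appendix}

\subsection{Preliminaries}

We use two standard inequalities. If two random variables have characteristic functions $f$ and $g$, then for every $T>0$ their Kolmogorov distance is at most
\begin{equation}\label{eq:smooth}
C\int_0^T\frac{|f(t)-g(t)|}{t}\,dt+\frac CT\int_0^T|g(t)|\,dt .
\end{equation}
The last term also bounds the probability that the second variable falls in any given interval of length $1/T$ \citep[Chapter III, Lemma 3, and Chapter V, Theorem 1]{Pe}.

Next, let $y$ be a sum of independent centered variables, each of which is either Gaussian or bounded by $K$, and let $v=\Var(y)$. Rosenthal's inequality gives
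\begin{equation}\label{eq:ros}
\E|y|^l\le C_l\,v\,(v+K^2)^{l/2-1},\qquad l\ge2 .
\end{equation}

The two main lemmas concern indefinite forms, which are needed for the bootstrap. Let $V,V_1,\dots,V_n$ be i.i.d.\ vectors in a Euclidean space with
\[
\E V=0,\qquad\|V\|\le2,\qquad B:=n\,\E VV^\top=\mathrm{diag}(b_1\ge b_2\ge\cdots).
\]
We append zero coordinates if necessary. Let $J$ be diagonal with entries $\pm1$, and let $q(w)=\ip w{Jw}$. Let $G_1,\dots,G_n$ be i.i.d.\ $N(0,B/n)$, independent of the $V_i$, and let $G=\sum_iG_i$. Put
\[
s_j=\Big(\sum_{l>j}b_l^2\Big)^{1/2},\qquad m=s_0,\qquad\Omega=\prod_{j=0}^{9}(1+ts_j)^{-1/2}.
\]
In both lemmas we assume that $m\ge m_0$, a large absolute constant, and that $0<t\le m^{-1/2}$. Note that $m\le\tr B\le4n$.

For $x>0$ and any integer $K\ge1$,
\begin{equation}\label{eq:prod}
\prod_j(1+x^2b_j^2)\ge\prod_{j=0}^{K-1}(1+x^2s_j^2/K).
\end{equation}
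To see this, group the indices by their residue modulo $K$, and note that $\sum_{l\ge0}b_{j+1+lK}^2\ge s_j^2/K$.

\subsection{Decay of the characteristic function}

The first lemma rests on the Weyl-type symmetrization of \citet{Go}. We localize it in the leading coordinates, in order to reach the frequency $m^{-1/2}$ without a logarithmic loss.

\begin{lemma}\label{lem:weyl}
Let $S$ be a sum of at least $n/12$ independent copies of $V$, or of at least $n/12$ independent copies of $G_1$. Then $\sup_a|\E e^{itq(S)+i\ip aS}|\le C\Omega$.
\end{lemma}

\begin{proof}
In the Gaussian case, direct integration gives the bound $\prod_j(1+t^2b_j^2/36)^{-1/4}$, and \eqref{eq:prod} applies. For the other case, put
\[
\rho=\begin{cases}1,&t^2b_{11}\le m^{-1/24},\\ m^{-1/24},&\text{otherwise},\end{cases}\qquad\ell=\lceil\rho n/40\rceil .
\]
Since $t^2b_1\le1$, we have $\rho t^2b_{11}\le m^{-1/24}$ in both cases. Since $m_0$ is large, $3\ell\le n/12$ and $\ell\le\rho n$.

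\emph{Step 1: a bound for linear phases.} Let $\Pi$ be the projection on the first ten coordinates, and write $\zeta^\perp=\zeta-\Pi\zeta$. Let $\tilde V=V_1-V_2$, so that $\|\tilde V\|\le4$ and $n\E\tilde V\tilde V^\top=2B$. For fixed $\zeta$ define
\[
\psi(\zeta)=|\E e^{i\ip\zeta V}|^2=\E\cos\ip\zeta{\tilde V},\qquad \mathcal R(\zeta)=2n\,\E\ip{\zeta^\perp}{\tilde V}^{600}.
\]
Suppose that $\|\Pi\zeta\|\le1/4$. Then $x=\ip\zeta{\tilde V}$ and $y=\ip{\zeta^\perp}{\tilde V}$ differ by at most one. If $|y|\le1$, then $|x|\le2$ and $1-\cos x\ge x^2/3$. If $|y|>1$, then $x^2/3\le2y^{600}$. Hence $n\{1-\psi(\zeta)\}\ge\frac23\zeta^\top B\zeta-\mathcal R(\zeta)$, and so
\begin{equation}\label{eq:lin}
\psi(\zeta)^{\ell/2}\le3e^{-\rho\zeta^\top B\zeta/120}+1\{\mathcal R(\zeta)>1\}\qquad\text{if }\|\Pi\zeta\|\le1/4 .
\end{equation}

We shall apply this to two random vectors $\zeta$ that share the following property. For fixed $u$ with $\|u\|\le4$, the variable $\ip{\zeta^\perp}u$ is a sum as in \eqref{eq:ros}, with $K\le32t$ and variance $v(u)\le C\rho t^2(u^\perp)^\top Bu^\perp$. In that case $v(u)+K^2\le Cm^{-1/24}$ and $n\E v(\tilde V)\le Ct^2m^2\le Cm$. By \eqref{eq:ros},
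\begin{equation}\label{eq:bad}
\Pbb\{\mathcal R(\zeta)>1\}\le\E\mathcal R(\zeta)\le Cm^{1-299/24}\le Cm^{-10}.
\end{equation}

\emph{Step 2: localized symmetrization.} Condition on all but $3\ell$ summands of $S$ and absorb them in $a$. We may then assume that $S=Y_0+Y$ and $Y=Y_1+Y_2$, where $Y_0,Y_1,Y_2$ are independent sums of $\ell$ copies of $V$.

For $z\in\mathbb Z^{10}$, let $K_z$ be the cube $(z+[0,1)^{10})/(32t)$, and let
\[
\phi_z=\E\big[1\{\Pi Y\in K_z\}\,e^{itq(S)+i\ip aS}\big].
\]
Let $Y'$ be an independent copy of $Y$, and put $\zeta=2tJ(Y-Y')$. Apply the Cauchy--Schwarz inequality in $Y_0$, expand the square, and integrate over $Y_0$ first. This gives
\[
|\phi_z|^2\le\E\big[1\{\Pi Y\in K_z,\ \Pi Y'\in K_z\}\,\psi(\zeta)^{\ell/2}\big].
\]
On this event $\|\Pi\zeta\|\le1/4$ and $(1+\|z\|^2)^6\le Cw(Y)$, where $w(y)=1+\|t\Pi y\|^{12}$. By \eqref{eq:ros}, the second moments of $w(Y)$ and $w(Y_1)$ are bounded. The series $\sum_z(1+\|z\|^2)^{-6}$ converges, and $\zeta$ has the property stated in Step 1. So the Cauchy--Schwarz inequality, \eqref{eq:lin} and \eqref{eq:bad} give
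\[
\Big(\sum_z|\phi_z|\Big)^2\le C\,\E\big[w(Y)e^{-\rho\zeta^\top B\zeta/120}\big]+Cm^{-5}.
\]
Now use $w(Y)\le Cw(Y_1)+Cw(Y_2)$, and in each term integrate first over the half that does not appear in the weight. We obtain
\begin{equation}\label{eq:ball}
|\E e^{itq(S)+i\ip aS}|^2\le C\sup_y\E e^{-\rho t^2(Y_1+y)^\top B(Y_1+y)/30}+Cm^{-5}.
\end{equation}

\emph{Step 3: the small-ball term.} The density $\frac32(1-|x|)_+^2$ has characteristic function $6(u-\sin u)/u^3$, which is at least $c/(1+u^2)$. Take independent variables $\eta_j$ such that $16\eta_j$ has this density for $j\le10$, and $\eta_j\sim N(0,1/15)$ for $j>10$. Let $\zeta$ now have coordinates $t\sqrt{\rho b_j}\,\eta_j$. Then $\|\Pi\zeta\|\le1/4$, the property in Step 1 holds, and
\[
e^{-\rho t^2x^\top Bx/30}\le C\,\E e^{i\ip\zeta x}\qquad\text{for all }x .
\]
Hence the supremum in \eqref{eq:ball} is at most $C\E\psi(\zeta)^{\ell/2}$. By \eqref{eq:lin}, \eqref{eq:bad} and \eqref{eq:prod}, this is at most
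\[
C\prod_j(1+c\rho^2t^2b_j^2)^{-1/2}+Cm^{-10}\le C\prod_{j=0}^{10}(1+\rho ts_j)^{-1}+Cm^{-10}.
\]
If $\rho=1$, the last product is at most $\Omega^2$. Otherwise it is at most $\rho^{-11}\Omega^2/(ts_{10})$, and $ts_{10}\ge tb_{11}\ge m^{11/24}=\rho^{-11}$. Finally, $\Omega^2\ge(1+\sqrt m)^{-10}\ge cm^{-5}$, which absorbs the additive terms.
\end{proof}

\subsection{Comparison with the Gaussian form}

We use Lindeberg replacement together with the block splitting of \citet{BG}. The key step is to treat the derivatives in two ways, with a spectral cutoff that moves during the replacement. Derivatives along large eigenvalues are transferred to the Gaussian summands already inserted. The other derivatives are bounded by moments.

\begin{lemma}\label{lem:comp}
Suppose that $n\Var\{q(V)\}\le8m$. Then
\[
\big|\E e^{itq(V_1+\dots+V_n)}-\E e^{itq(G)}\big|\le C(t\sqrt m)^{r-2}\prod_{j=0}^5(1+ts_j)^{-1/2}
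\]
with $r=3$. If $V$ is symmetric, the bound also holds with $r=4$.
\end{lemma}

\begin{proof}
Fix $k\le n$. Put $\theta=(k-1)/n$, $W=\sum_{i<k}G_i+\sum_{i>k}V_i$ and
\[
\chi(u)=\E e^{itq(W)+2it\ip W{Ju}} .
\]
Let $Z$ stand for either $V_k$ or $G_k$, and let $D=q(Z)-\E q(Z)$. The mean $\E q(Z)$ is the same for both choices. So the error of the $k$th replacement is the absolute difference between the two values of $\E[e^{itD}\chi(Z)]$.

\emph{Step 1: derivatives of $\chi$.} Let $I=\{j:t\sqrt\theta\,b_j>1\}$. Write $u=u'+u''$, where $u'$ keeps the coordinates in $I$. Define
\[
\beta_j=\min\{t^2b_j,(\theta b_j)^{-1}\},\qquad\kappa^2=\sum_j\beta_ju_j^2,\qquad\bar\kappa=\kappa+t\|u\|,\qquad d=t\|u'\|^2 .
\]
For $x\in[0,1]$ put $g(x)=\chi(xu)$. Since $\ip{u'}{Ju''}=0$, we have
\[
g(x)=e^{-itx^2q(u')}g_0(x),\qquad g_0(x)=\E F_x(W+xu'),\qquad F_x(w)=e^{itq(w)+2itx\ip w{Ju''}} .
\]
Let $L_1=\sum_{i<k}\ip{(\theta B)^{-1}u'}{G_i}$, where the inverse is taken on the coordinates in $I$, and let $L_2=2t\ip W{Ju''}$. Then $v:=\Var L_1\le\kappa^2$ and $\Var L_2\le4\kappa^2$. Gaussian integration by parts in the direction $u'$ gives
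\[
g_0^{(l)}(x)=\sum_{j=0}^l\binom lj\E\big[v^{j/2}H_j(L_1/\sqrt v)\,(iL_2)^{l-j}F_x(W+xu')\big],
\]
where the $H_j$ are the Hermite polynomials. If $u'=0$, only the term $j=0$ is present.

Let $l\le4$. Split the summands of $W$ into five blocks of size at least $n/6$, and write $L_1$ and $L_2$ as sums of their five block contributions. After expansion, each term has as its weight a power of $v$ times a product of at most four block contributions. Some block is therefore absent from the weight. That block contains at least $n/12$ summands of one type. Conditionally on all other summands, Lemma~\ref{lem:weyl} bounds the expectation of $F_x(W+xu')$ by $C\Omega$. We bound the weight by H\"older's inequality and \eqref{eq:ros}, and find
\[
|g_0^{(l)}|\le C\Omega\kappa^l\quad(l=0,1,2),\qquad|g_0^{(l)}|\le C\Omega\kappa^2\bar\kappa^{l-2}\quad(l=3,4).
\]
The first four derivatives of $e^{-itx^2q(u')}$ are bounded by constant multiples of $d$, $d+d^2$, $d^2+d^3$ and $d^2+d^4$. By Leibniz's rule and Young's inequality, on $[0,1]$,
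\begin{equation}\label{eq:der}
\begin{gathered}
|g|\le C\Omega,\qquad|g'|\le C\Omega(\kappa+d),\qquad|g''|\le C\Omega(\kappa^2+d+d^2),\\
|g'''|\le C\Omega(\kappa^2\bar\kappa+d\kappa+d^2+d^4),\qquad|g^{(4)}|\le C\Omega(\kappa^2\bar\kappa^2+d^2+d^4).
\end{gathered}
\end{equation}

\emph{Step 2: one replacement.} We have
\[
\E[e^{itD}\chi(Z)]=\E\chi(Z)+it\,\E[D\chi(Z)]+O(\Omega t^2\E D^2).
\]
In the first term, expand $\chi$ at zero to degree $r-1$. The Taylor polynomial has the same mean for both choices of $Z$. In the second term, expand $\chi$ to degree $r-3$. This polynomial contributes nothing, because $\E D=0$ and, in the symmetric case, $\E(DZ)=0$.

Evaluate $\kappa$, $\bar\kappa$ and $d$ at $u=Z$, and put $y=d+d^2+t|D|$. By \eqref{eq:der}, the remainders are bounded by
\[
C\Omega\,\E(\kappa^2\bar\kappa+y\kappa+y^2)\quad\text{if }r=3,\qquad C\Omega\,\E(\kappa^2\bar\kappa^2+y^2)\quad\text{if }r=4 .
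\]
Put $\Lambda=\sum_j\beta_jb_j$, $\beta=t^2+\max_j\beta_j$ and $A=t^2m(1+ts_{10})$. For both choices of $Z$,
\[
n\E\kappa^2=\Lambda,\qquad n\E(\kappa^2\bar\kappa^{r-2})\le C\Lambda\beta^{r/2-1},\qquad n\E(d^2+d^4)\le Ct^2\sum_{j\in I}b_j .
\]
For $V_k$ the inequalities follow from $\|V_k\|\le2$. For $G_k$ they follow from $\E\|G_k\|^2\le4$ and the equivalence of the moments of Gaussian seminorms.

Since $tb_j>1$ on $I$, we have $\sum_{j\in I}b_j\le10m+ts_{10}^2\le10m(1+ts_{10})$. Moreover $n\E D^2\le8m$. This is the hypothesis when $Z=V_k$, and $n\E D^2=2m^2/n$ when $Z=G_k$. Thus $n\E y^2\le CA$, and the error of the $k$th replacement is at most $C\Omega f_r(\theta)/n$, where
\[
f_3=\Lambda\beta^{1/2}+(A\Lambda)^{1/2}+A,\qquad f_4=\Lambda\beta+A .
\]

\emph{Step 3: summation.} Let $\Theta=\min(tm,\theta^{-1/2})$. A minimum is at most the geometric mean, so $\beta_j\le t\theta^{-1/2}$. Hence
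\[
\beta\le2t\Theta\le2t^2m,\qquad\Lambda=\sum_j\min(t^2b_j^2,\theta^{-1})\le10\,\Theta^2+t^2s_{10}^2 .
\]
We have $\int_0^1\Theta\,d\theta\le2$, and $\int_0^1\Theta^a\,d\theta\le\frac a{a-2}(tm)^{a-2}$ for $a>2$. Taking $a=r/2+1$ and using $t\sqrt m\le1$, we get
\[
\int_0^1f_r(\theta)\,d\theta\le C(t\sqrt m)^{r-2}(1+ts_{10})^2 .
\]
At $\theta=0$ we have $\Lambda/n=t^2m^2/n\le4$, so $f_r(0)/n$ satisfies the same bound. Since $f_r$ is nonincreasing, the errors sum to at most $C\Omega\{f_r(0)/n+\int_0^1f_r\}$. Finally, $(1+ts_{10})^2$ is absorbed by the last four factors of $\Omega$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:BE} and \ref{thm:boot}}

From now on $B=n\bms_U$, written in its eigenbasis, so that $m=n\sqrt\tau$ and $s_2=n\sqrt{\tau_3}$. Let
\[
R_n=\Big\|\sum_i\U_i\Big\|^2=n+2S_n,\qquad R_n^*=\Big\|\sum_ie_i\U_i\Big\|^2=n+2S_n^* .
\]
The map $x\mapsto(x-n)/(\sqrt2m)$ sends $R_n$, $R_n^*$ and $\|G\|^2$ to $T_n$, $T_n^*$ and a copy of $Q_p$. If $m<m_0$, then $\delta_n\ge c$ and there is nothing to prove. Otherwise let $0<t\le T=(2m)^{-1/2}$ and
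\[
\omega(t)=(1+tm)^{-1/2}(1+ts_2)^{-1}.
\]
Let $\phi_G$ be the characteristic function of $\|G\|^2$. By \eqref{eq:prod}, $|\phi_G|\le C\omega$. Also
\begin{equation}\label{eq:int}
\sqrt m\int_0^T\omega(t)\,dt\le\int_0^T\frac{dt}{\sqrt t\,(1+ts_2)}\le C\min(m^{-1/4},s_2^{-1/2})=C\delta_n .
\end{equation}

Under $H_0$, apply Lemma~\ref{lem:comp} with $V=\U_1$ and $J=I_p$. Here $q(V)=1$, so the variance condition holds. We obtain $|\E e^{itR_n}-\phi_G(t)|\le Ct\sqrt m\,\omega(t)$. Theorem~\ref{thm:BE} follows from \eqref{eq:smooth} and \eqref{eq:int}.

For Theorem~\ref{thm:boot} we use two independent sets of multipliers, as in \citet{Ho}. Let $\phi^*(t)=\E^*e^{itR_n^*}$. For any $P\in\mathcal P_p$, the vector $V=e_1\U_1$ is symmetric with covariance $\bms_U$. Lemma~\ref{lem:comp} with $r=4$ gives
\[
|\E\phi^*(t)-\phi_G(t)|\le Ct^2m\,\omega(t).
\]
Next take $V=(e_1\U_1,e_1'\U_1)\in\R^{2p}$ and $J=\mathrm{diag}(I_p,-I_p)$, where $e_1'$ is another independent Rademacher variable. This vector is symmetric, $q(V)=0$, and its covariance is $\mathrm{diag}(\bms_U,\bms_U)$. After the coordinates are reordered, its spectral tails $\tilde s_j$ satisfy $\tilde s_0=\sqrt2m$, $\tilde s_1\ge m$ and $\tilde s_2\ge\dots\ge\tilde s_5\ge s_2$. Lemma~\ref{lem:comp} now gives
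\[
\big|\E|\phi^*(t)|^2-|\phi_G(t)|^2\big|\le Ct^2m\,\omega(t)^2 .
\]
Combining the two bounds,
\[
\E|\phi^*-\phi_G|^2=\E|\phi^*|^2-|\phi_G|^2-2\,\mathrm{Re}\{\bar\phi_G(\E\phi^*-\phi_G)\}\le Ct^2m\,\omega(t)^2 .
\]
Apply \eqref{eq:smooth} conditionally on the data. Minkowski's integral inequality and \eqref{eq:int} complete the proof. \qed

\subsection{Proofs of Theorems~\ref{thm:sharp} and \ref{thm:minimax}}

The upper bounds follow from Theorems~\ref{thm:BE} and \ref{thm:boot} and from \eqref{eq:de}. Put $\sigma=n/\sqrt p$, so that the claimed rate is $\sigma^{-1/2}$.

We first prove both lower bounds for $\sigma$ larger than some absolute constant $\sigma_0$. Arguing by contradiction, it suffices to prove them along any sequence with $\sigma\to\infty$ and $n/(2p)\to q_0\in[0,1/2]$.

For $x\in\{0,1\}$ put $b=\sigma^2/2+x\sigma$, so that $b/n\to q_0$. Under $P_x$, with probability $b/n$ the observation is the first coordinate vector multiplied by a random sign. Otherwise it is uniform on the unit sphere of the other $p-1$ coordinates. Both laws belong to $\mathcal P_p^0$.

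Let $N$ be the number of observations of the first kind. Then $R_n=W^2+R'$, where, given $N$, the variable $W$ is a sum of $N$ random signs and $R'$ is independent of $W$. Consider the event
\[
\mathcal E=\{R_n\le n-\sigma^2/2\}=\{W^2\le\sigma Y\},\qquad Y=x+\frac{N-b}\sigma-\frac{R'-(n-N)}\sigma .
\]
Given $N$, the variable $R'$ has mean $n-N$ and variance at most $2n^2/(p-1)$. By Theorem~\ref{thm:BE}, its conditional law is within Kolmogorov distance $o_p(1)$ of that of $(n-N)\chi_{p-1}^2/(p-1)$. The central limit theorem for $N$ and for $\chi^2_{p-1}$ then gives, with $Z\sim N(0,1)$,
\[
Y\xrightarrow{d}x+vZ,\qquad v^2=2(1-q_0)^2+(1-q_0)/2 .
\]
Also $\E Y^2=O(1)$, $N/\sigma^2\to1/2$ in probability, and $\Pbb(N<b/2)=O(\sigma^{-2})$.

On $\{N\ge b/2\}$, the classical Berry--Esseen theorem gives
\[
\sqrt\sigma\,\Pbb(\mathcal E\mid N,R')=\sqrt\sigma\,\big\{2\Phi\big(\sqrt{\sigma Y_+/N}\big)-1\big\}+O(\sigma^{-1/2}).
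\]
The first term is at most $CY_+^{1/2}$, and it equals $2\pi^{-1/2}Y_+^{1/2}+o_p(1)$. By uniform integrability,
\begin{equation}\label{eq:edge}
\sqrt\sigma\,P_x^n(\mathcal E)\to2\pi^{-1/2}\,\E(x+vZ)_+^{1/2}.
\end{equation}

Under $P_0$, the variable $\|G\|^2$ is distributed as $bZ^2+(n-b)\chi^2_{p-1}/(p-1)$, with independent terms. The same calculation, now without the fluctuation of $N$, gives
\[
\sqrt\sigma\,\Pbb(\|G\|^2\le n-\sigma^2/2)\to2\pi^{-1/2}\,\E(v_0Z)_+^{1/2},\qquad v_0^2=2(1-q_0)^2<v^2 .
\]
Comparing this with \eqref{eq:edge} for $x=0$ shows that $d_K(T_n,Q_p)\ge c\sigma^{-1/2}$ under $P_0$.

Comparing $x=0$ with $x=1$ in \eqref{eq:edge} shows that $\|F_{P_0}-F_{P_1}\|_\infty\ge c\sigma^{-1/2}$. The two laws differ only in their mixing weights, which are $w=\sigma^2/(2n)\le1/2$ and $w+\sigma/n$. Hence
\[
\mathrm{KL}(P_1^n\,\|\,P_0^n)\le\frac{n(\sigma/n)^2}{w(1-w)}\le4 .
\]
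The Bretagnolle--Huber inequality gives $\int\min(dP_0^n,dP_1^n)\ge e^{-4}/2$. By the triangle inequality, the risks of any $\hat F$ at $P_0$ and $P_1$ sum to at least $\|F_{P_0}-F_{P_1}\|_\infty\,e^{-4}/2$. This proves Theorem~\ref{thm:minimax}.

It remains to prove Theorem~\ref{thm:sharp} for $\sigma\le\sigma_0$. Let $\U_1$ be uniform on the signed coordinate vectors. Then $R_n$ is an integer with variance at most $2\sigma^2$. By Chebyshev's inequality it has an atom of mass at least $1/(8\sigma_0+2)$. Since $Q_p$ is continuous, $d_K(T_n,Q_p)$ is at least half of this mass. \qed

\subsection{Proof of Theorem~\ref{thm:power}}

Put $a=n\bnu$. The second probability in the theorem is $\Pbb(\|G+a\|^2>nc_\alpha)$. By passing to subsequences, it suffices to treat two cases.

\emph{Case 1: $\|a\|^2/m\to\infty$.} The means of $R_n-n$ and $\|G+a\|^2-n$ are at least $\|a\|^2/2$, and their variances are at most $2m^2+4m\|a\|^2$. On the other hand, $\E(R_n^*-n)^2\le2m^2$ and $nc_\alpha-n=O(m)$. By Chebyshev's inequality, both probabilities tend to one. This case does not use $m\to\infty$.

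\emph{Case 2: $\|a\|^2=O(m)$.} Write $R_n=\|a+\sum_iV_i\|^2$ with $V_i=\U_i-\bnu$. Replace the $V_i$ one at a time by Gaussian vectors with the same covariance, and call their sum $G^0$. We follow Step 2 of the proof of Lemma~\ref{lem:comp} with $r=3$ and with $W+a$ in place of $W$, but use only the trivial bounds $|g^{(l)}|\le\E|2t\ip{W+a}u|^l$.

For $Z=V_k$ we have $D=-2\ip\bnu{V_k}$, so $n\E D^2\le4m$ for both choices of $Z$. By \eqref{eq:ros},
\[
n\E\ip{W+a}Z^2=O(m^2),\qquad n\E|\ip{W+a}Z|^3=O(m^{5/2}).
\]
So the characteristic functions of $R_n$ and $\|G^0+a\|^2$ differ by $O(t^3m^{5/2}+t^2m^{3/2})$.

We can write $G=G^0+\sqrt n\,\bnu Z_0$ with an independent standard normal $Z_0$. Since $n\|\bnu\|^2=O(1)$, we have $\E\big|\|G+a\|^2-\|G^0+a\|^2\big|=O(\sqrt m)$. Moreover $|\E e^{it\|G+a\|^2}|\le C(1+tm)^{-1/2}$. Apply \eqref{eq:smooth} with $T=L/m$, and let first $m\to\infty$ and then $L\to\infty$. This gives $d_K(R_n,\|G+a\|^2)\to0$.

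By Theorem~\ref{thm:boot}, for each small $x>0$ the power therefore lies, up to $o(1)$, between $\Pbb(\|G+a\|^2>nc_{\alpha-x})$ and $\Pbb(\|G+a\|^2>nc_{\alpha+x})$. By the interval bound stated after \eqref{eq:smooth}, these differ by at most $C\{n(c_{\alpha-x}-c_{\alpha+x})/m\}^{1/2}$. Along a further subsequence, $Q_p$ converges to a law of the form \eqref{eq:Tinf}. The support of that law is an interval, so its quantile function is continuous on $(0,1)$. The difference thus vanishes as $n\to\infty$ and then $x\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:crit}}

Let $\X_1\sim N(\bmu,I_p)$, and suppose that $h_n=n\|\bmu\|^2/\sqrt{2p}$ is $o(n)$. Let $Z\sim N(0,1)$ and $Y\sim\chi^2_{p-1}$ be independent. By rotational symmetry $\bnu$ is parallel to $\bmu$. Differentiating in the length of $\bmu$ gives
\[
\|\bnu\|=\int_0^{\|\bmu\|}\E\frac Y{\{(Z+x)^2+Y\}^{3/2}}\,dx=\frac{\|\bmu\|}{\sqrt p}\{1+o(1)\}.
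\]
Here the upper bound follows from $\E Y^{-1/2}\le(p-3)^{-1/2}$, and the lower bound from Fatou's lemma and $\|\bmu\|^2=o(p)$.

The eigenvalue of $\bms_U$ along $\bmu$ is at most $(1+\|\bmu\|^2)/(p-3)=o(p^{-1/2})$, and the other eigenvalues are equal to each other. Therefore
\begin{equation}\label{eq:gauss}
p\tau\to1,\qquad\lambda_1/\sqrt\tau\to0,\qquad n^2\|\bnu\|^2\sim\sqrt2\,h_nm\sim\sqrt2\,h_n\,n/\sqrt p .
\end{equation}

(i) Uniform validity is Corollary~\ref{cor:size}. By \eqref{eq:gauss}, $Q_p\xrightarrow{d}N(0,1)$ and $(\|G+n\bnu\|^2-n)/(\sqrt2m)\xrightarrow{d}N(h,1)$. Now apply Theorem~\ref{thm:power}.

(ii) We use a contamination argument in the manner of \citet{BaS}. For any $P\in\mathcal P_p$ with $\bnu\ne\0$, let $P'$ be the point mass at $-\bnu$, and put $P_0=(P+\|\bnu\|P')/(1+\|\bnu\|)$. The mean sign under $P_0$ is zero, so $P_0\in\mathcal P_p^0$. Also $P^n\le(1+\|\bnu\|)^nP_0^n$ as measures. Hence every test satisfies
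\begin{equation}\label{eq:cont}
\E_P\varphi_n\le e^{n\|\bnu\|}\,\E_{P_0}\varphi_n .
\end{equation}
Under \eqref{eq:alt}, $n\|\bnu\|\to(2h^2/\gamma)^{1/4}$ by \eqref{eq:gauss}, and the claim follows.

(iii) Choose $h_n\to\infty$ so slowly that $h_n=o(n)$ and $h_nn/\sqrt p\to0$. By \eqref{eq:gauss} and Case 1 of the preceding proof, the bootstrap test rejects with probability tending to one under $N(\bmu,I_p)$. Since $n\|\bnu\|\to0$, inequality \eqref{eq:cont} shows that it does so under the null law $P_0$ as well. \qed

\end{document}
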